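# Persistency for Multi-Label Roof Duality: One Join and One Meet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the persistency theorem of Windheuser, Ishikawa and Cremers, for energies of any order with any number of linearly ordered labels. In the domain of the relaxation, overwriting a labeling is a join with one minimizer followed by a meet with another. The theorem therefore follows from two submodular inequalities and one use of symmetry. We also show that no single submodular inequality suffices.

**Key words:** multi-label, higher-order, roof duality, persistency, submodularity

## 1 Introduction

Roof duality extracts part of an optimal solution of a hard minimization problem from a solution of an easier one. This property, called persistency, was established for quadratic pseudo-boolean functions by Hammer, Hansen and Simeone [1]. It was carried over to higher-order binary energies by Kolmogorov [2] and by Kahl and Strandmark [3], and to pairwise multi-label energies by Kohli et al. [4]. Windheuser, Ishikawa and Cremers [5, Theorem 1] proved it for symmetric submodular relaxations of arbitrary multi-label energies. There are related theorems for $k$-submodular [6] and L-convex [7] relaxations.

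The proof in [5] has three steps:

- (**J**) join the current point with a minimizer of the relaxation,
- (**R**) reduce the result to a subset $\mathcal S^n$ of the domain, using a separate lemma,
- (**I**) iterate both steps, and simplify the nested minima and maxima that result.

Kolmogorov's binary proof [2, Proposition 12] has the same shape. It combines (**J**) and (**R**) into a bisubmodular join and applies this twice. It covers all bisubmodular relaxations, but to use it on a submodular relaxation one must first prove bisubmodularity [2, Proposition 10].

In this paper, we remove (**R**) and (**I**). The mirror image of a minimizer is again a minimizer, and after (**J**) one meet with this mirror image lands exactly on the overwritten labeling. Figure 1 shows the mechanism.

| label $x$ | $(x,\overline x)$ | join with $(3,3)$ | meet with $(6,6)$ | new label |
|:-:|:-:|:-:|:-:|:-:|
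| 1 | $(1,8)$ | $(3,8)$ | $(3,6)$ | 3 |
| 5 | $(5,4)$ | $(5,4)$ | $(5,4)$ | 5 |
| 9 | $(9,0)$ | $(9,3)$ | $(6,3)$ | 6 |

**Fig. 1. The proof for one variable with ten labels.** Here $\overline x=9-x$, the minimizer is $(3,3)$, and its mirror image is $(6,6)$. The two operations move each label into $\{3,\dots,6\}$, and neither increases the relaxation.

The tools are standard. The lattice inequality of Lemma 1 is classical [8,9]. That a join with a minimizer cannot increase a submodular function underlies Kovtun's method [10] and step (**J**). Closest to our argument, Shekhovtsov and Hlaváč [11, Section 1.5] note that clamping between two minimizers cannot increase a submodular function. What we add is the choice of a minimizer and its mirror image as the two bounds. This clamp preserves the points that represent labelings, so it yields an inequality for the non-submodular energy. We know of no earlier proof of the theorem along these lines.

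Sections 2 and 3 set up notation and relaxations. Section 4 states the theorem and the one lemma it needs. Section 5 compares the proofs and shows that two inequalities are necessary. The proofs are in the appendices and rely on no cited result. Appendix A alone proves the theorem from the definitions.

## 2 Notation

The label set is $\mathcal L=\{0,\dots,\ell-1\}$, with negation $\overline x=\ell-1-x$. We write $\wedge$ (meet) for the minimum and $\vee$ (join) for the maximum. On vectors, these operations and the order $\le$ act coordinate by coordinate. Negation reverses the order, so it exchanges $\wedge$ and $\vee$.

## 3 Submodular Relaxations of Multi-Label Problems

We use the same definition of submodularity as [5].

**Definition 1 ([9]).** *A function $g:\mathcal L^m\to\mathbb R$ is* submodular *if every function $\theta$ obtained from it by fixing all but two coordinates satisfies*

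$$\theta(x_1,y_1)+\theta(x_2,y_2)\le\theta(x_1,y_2)+\theta(x_2,y_1)\qquad\text{for } x_1<x_2,\ y_1<y_2 .$$

Let $f:\mathcal L^n\to\mathbb R$ be arbitrary. A *submodular relaxation* of $f$ is a function $g:\mathcal L^{2n}\to\mathbb R$ such that

$$g(\mathbf x,\overline{\mathbf x})=f(\mathbf x)\quad\text{for all }\mathbf x\in\mathcal L^n, \tag{1}$$

$$g\text{ is submodular}, \tag{2}$$

$$g(\mathbf x,\mathbf y)=g(\overline{\mathbf y},\overline{\mathbf x})\quad\text{for all }\mathbf x,\mathbf y\in\mathcal L^n. \tag{3}$$

We call (3) *symmetry*, and $(\overline{\mathbf y},\overline{\mathbf x})$ the *mirror image* of $(\mathbf x,\mathbf y)$.

## 4 Persistency

We need one standard fact about submodular functions.

**Lemma 1.** *If $g:\mathcal L^m\to\mathbb R$ is submodular, then for all $\mathbf u,\mathbf v\in\mathcal L^m$,*

$$g(\mathbf u\vee\mathbf v)+g(\mathbf u\wedge\mathbf v)\le g(\mathbf u)+g(\mathbf v). \tag{4}$$

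*In particular, if $\mathbf v$ minimizes $g$, then $g(\mathbf u\vee\mathbf v)\le g(\mathbf u)$ and $g(\mathbf u\wedge\mathbf v)\le g(\mathbf u)$.*

Let $\mathcal S^n$ be the set of $(\mathbf x,\mathbf y)\in\mathcal L^{2n}$ with $x_i+y_i<\ell$ for all $i$, that is, with $\mathbf x\le\overline{\mathbf y}$. Such a pair specifies a nonempty range of labels for each variable.

**Definition 2 ([5]).** *For $\mathbf x\in\mathcal L^n$ and $(\mathbf x^*,\mathbf y^*)\in\mathcal S^n$, the* overwrite operator *is given by*

$$[\mathbf x\leftarrow(\mathbf x^*,\mathbf y^*)]_i=\begin{cases}x_i^*&\text{if }x_i<x_i^*,\\ \overline y_i^*&\text{if }x_i>\overline y_i^*,\\ x_i&\text{otherwise.}\end{cases}$$

**Theorem 1 (Persistency [5]).** *Suppose that $g$ satisfies (1)–(3) and is minimized by $(\mathbf x^*,\mathbf y^*)\in\mathcal S^n$. Then*

$$f(\mathbf x\leftarrow(\mathbf x^*,\mathbf y^*))\le f(\mathbf x)\qquad\text{for all }\mathbf x\in\mathcal L^n .$$

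*In particular, if $\mathbf x$ minimizes $f$, so does $\mathbf x\leftarrow(\mathbf x^*,\mathbf y^*)$.*

A minimizer in $\mathcal S^n$ always exists, as shown in [5]. This too follows from Lemma 1. The meet of any minimizer $(\mathbf x,\mathbf y)$ with its mirror image is a minimizer, and it lies in $\mathcal S^n$ because $\mathbf x\wedge\overline{\mathbf y}\le\mathbf x\vee\overline{\mathbf y}=\overline{\mathbf y\wedge\overline{\mathbf x}}$.

## 5 Number of Inequalities

The table counts the uses of (4) and (3) in each proof, as written, once its auxiliary statements are expanded. All three proofs rest on (4), which is cited in [5] and is the definition of submodularity in [2].

| Proof | Labels | Uses of (4) | Uses of (3) | Auxiliary construction |
|---|:-:|:-:|:-:|---|
| [2, Propositions 10 and 12] | 2 | 4 | 4 | bisubmodular join and inequality |
| [5, Appendix B] | any | 4 | 4 | reduction to $\mathcal S^n$ |
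| Appendix A | any | 2 | 1 | none |

Theorem 1 needs no submodularity when overwriting leaves $\mathbf x$ unchanged. It also needs none when $\mathbf x^*=\overline{\mathbf y}^*$, since then $f(\mathbf x^*)=\min g$. In every other case, one instance of (4) is too few, even together with all of (3) and the minimality of $(\mathbf x^*,\mathbf y^*)$.

**Proposition 1.** *Let $(\mathbf x^*,\mathbf y^*)\in\mathcal S^n$ with $\mathbf x^*\ne\overline{\mathbf y}^*$, and suppose that $\mathbf z=\mathbf x\leftarrow(\mathbf x^*,\mathbf y^*)$ differs from $\mathbf x$. For every pair $\mathbf u,\mathbf v\in\mathcal L^{2n}$ there is a symmetric function $g$, minimized by $(\mathbf x^*,\mathbf y^*)$, that satisfies (4) for this pair and has $g(\mathbf z,\overline{\mathbf z})>g(\mathbf x,\overline{\mathbf x})$.*

Thus two is the minimum among proofs that choose their instances of (4) from $\mathbf x,\mathbf x^*,\mathbf y^*$ alone, as all three proofs in the table do.

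## 6 Conclusion

Multi-label persistency comes down to clamping a point between two minimizers of a submodular function. Symmetry is needed only to supply the second minimizer, so the theorem remains true if (3) is assumed at the single point $(\mathbf x^*,\mathbf y^*)$.

## A Proof of Persistency

*Proof (Lemma 1).* Definition 1 says that the increment of $g$ caused by raising one coordinate does not grow when another coordinate is raised. By repetition, it does not grow when several others are raised.

Walk from $\mathbf u$ to $\mathbf u\vee\mathbf v$, and in parallel from $\mathbf u\wedge\mathbf v$ to $\mathbf v$, by raising the coordinates with $u_i<v_i$ from $u_i$ to $v_i$, one at a time. At each step the two current points agree in the coordinate being raised, and the first is at least the second in all others. Summing the increments gives

$$g(\mathbf u\vee\mathbf v)-g(\mathbf u)\le g(\mathbf v)-g(\mathbf u\wedge\mathbf v),$$

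which is (4). If $\mathbf v$ is a minimizer, either term on the left of (4) is at least $g(\mathbf v)$, so the other is at most $g(\mathbf u)$. □

*Proof (Theorem 1).* Put $\mathbf a=\mathbf x^*$, $\mathbf b=\overline{\mathbf y}^*$ and $\mathbf z=\mathbf x\leftarrow(\mathbf x^*,\mathbf y^*)$. Since $\mathbf a\le\mathbf b$, Definition 2 gives

$$\mathbf z=(\mathbf x\vee\mathbf a)\wedge\mathbf b=(\mathbf x\wedge\mathbf b)\vee\mathbf a,\qquad\text{hence}\qquad\overline{\mathbf z}=(\overline{\mathbf x}\vee\overline{\mathbf b})\wedge\overline{\mathbf a}.$$

The point $(\mathbf a,\overline{\mathbf b})$ minimizes $g$, and by (3) so does $(\mathbf b,\overline{\mathbf a})$. Join with the first and then meet with the second. By (1) and Lemma 1,

$$f(\mathbf x)=g(\mathbf x,\overline{\mathbf x})\ \ge\ g(\mathbf x\vee\mathbf a,\ \overline{\mathbf x}\vee\overline{\mathbf b})\ \ge\ g(\mathbf z,\overline{\mathbf z})=f(\mathbf z).\qquad\square$$

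## B Proof That Two Inequalities Are Needed

*Proof (Proposition 1).* Denote the mirror image by a prime. This operation is an order-reversing involution. Put $\mathbf p=(\mathbf x^*,\mathbf y^*)$ and $\mathbf w=(\mathbf z,\overline{\mathbf z})$. We have $\mathbf p\le\mathbf p'$, $\mathbf p\ne\mathbf p'$ and $\mathbf w=\mathbf w'$, so $\mathbf p\ne\mathbf w$. Since $\mathbf x\ne\mathbf z$, the point $(\mathbf x,\overline{\mathbf x})$ is incomparable with $\mathbf w$.

If the indicator function of $\{\mathbf w\}$ satisfies (4) for $\mathbf u,\mathbf v$, it is the required $g$. Otherwise $\mathbf u$ and $\mathbf v$ are incomparable, and $\mathbf w$ is their meet or their join. They cannot both lie in the chain $\{\mathbf p,\mathbf p'\}$, so we may assume that $\mathbf u$ does not.

Let $g$ be the indicator function of $\{\mathbf u,\mathbf w,\mathbf u'\}$. It is symmetric, equals 1 at $\mathbf w$, and vanishes at $\mathbf p$. It also vanishes at $(\mathbf x,\overline{\mathbf x})$, because all three points of its support are comparable with $\mathbf w$. Finally, writing $<$ for "$\le$ and distinct", we have either

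$$\mathbf u'<\mathbf w=\mathbf u\wedge\mathbf v<\mathbf u<\mathbf u\vee\mathbf v\qquad\text{or}\qquad\mathbf u\wedge\mathbf v<\mathbf u<\mathbf u\vee\mathbf v=\mathbf w<\mathbf u'.$$

In both cases the left side of (4) equals 1, and the right side is at least $g(\mathbf u)=1$. □
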